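# Firmly Nonexpansive Span Methods for Resolvents of Compositions with Surjective Linear Maps: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract:** Splitting algorithms rely on the firm nonexpansiveness of resolvents, but the resolvent $J$ of a composition $U^{-1}A^*TA$ is usually replaced by finitely many steps of an inner iteration. We ask how accurate this replacement can be if it must itself be a resolvent. We assume that the spectrum of $AU^{-1}A^*$ lies in $[\mu,L]$ with $0<\mu<L$, and put $\rho=(\sqrt L-\sqrt\mu)/(\sqrt L+\sqrt\mu)$. First, we construct a method that calls a resolvent of $T$ only $k$ times, is firmly nonexpansive in the metric of $U$ for every maximally monotone $T$, and has error at most $2\rho^{2k/3}\|x-Jx\|_U$. Second, we prove that the exponent $2/3$ is optimal in the worst case among linear span methods with Borel coefficient rules. The lower bound uses one operator $A$ on an infinite-dimensional space and holds already for subdifferentials. More generally, if the output must be $\frac{1+\varepsilon}{2}$-averaged, $0\le\varepsilon\le1$, the optimal error in this class has order $\min\{\rho^{2k/3},\rho^k/\sqrt\varepsilon\}$. For these methods, nonexpansiveness therefore costs nothing in the rate, while firm nonexpansiveness asymptotically multiplies the number of calls by $3/2$.

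## 1. Introduction

Consider real Hilbert spaces $H_1$ and $H_2$, a bounded linear operator $A:H_1\to H_2$, and maximally monotone operators $B$ on $H_1$ and $T$ on $H_2$. Many variational models lead to the inclusion

$$\text{find } u\in H_1\quad\text{such that}\quad 0\in Bu+A^*TAu. \tag{1}$$

Proximal and splitting methods [1–3] can access the composed term through the resolvent

$$J=J_{U^{-1}A^*TA}=(I+U^{-1}A^*TA)^{-1},$$

where $U$ is bounded, self-adjoint and strongly positive. Their convergence proofs use the firm nonexpansiveness of $J$ in the norm $\|x\|_U=\langle x,Ux\rangle^{1/2}$.

The difficulty of evaluating $J$ is governed by $G=AU^{-1}A^*$. For $U=I$ and invertible $G$, Fukushima [4] expressed $J$ through $(T^{-1}+G)^{-1}$. This is explicit when $G$ is a multiple of the identity [3]. Micchelli et al. [5] introduced a fixed point algorithm for $T=\partial\varphi$, and Moudafi [6] extended it to monotone operators. Yang, Tang and Zhu [7] carried these results over to a general $U$. For suitable parameters, they proved that $u_k\to Jx$ strongly in relaxed versions of

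$$y_{k+1}=(I-J_{T/\lambda})\big(Ax+(I-\lambda G)y_k\big),\qquad u_k=x-\lambda U^{-1}A^*y_k. \tag{2}$$

We work in the case where $G$ is invertible, that is, where $A$ is surjective. Throughout the paper,

$$\mu I\preccurlyeq G\preccurlyeq LI,\qquad 0<\mu<L,\qquad \rho=\frac{\sqrt L-\sqrt\mu}{\sqrt L+\sqrt\mu}. \tag{3}$$

If only accuracy matters, the best linear rate is $\rho$. Peaceman–Rachford splitting attains it on the dual problem (see Giselsson and Boyd [8]), and the classical Chebyshev argument shows that it cannot be improved [9].

In practice the inner iteration is stopped, and the map $x\mapsto u_k$ need not even be nonexpansive (Remark 2). Several works address related difficulties. Chen and Loris [10] proved convergence of a nested proximal gradient method with a fixed number of warm-started inner steps. Chouzenoux et al. [11] bounded Lipschitz constants of unfolded forward-backward iterations, and Pesquet et al. [12] trained networks to be resolvents. Scieur et al. [13] studied the Jacobians of unrolled methods for quadratic objectives, and Chen et al. [14] found a trade-off between convergence speed and statistical stability. As far as we know, the following question has not been considered.

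*At what linear rate can $J$ be approximated if the approximation must itself be a resolvent, whatever $T$ is?*

We answer it for linear span methods whose coefficients are arbitrary Borel functions of the data seen so far (Definition 1). For $0\le\varepsilon\le1$, let $\delta_k(\varepsilon)$ be the best relative error that such methods can guarantee under (3), with $k$ resolvent calls and a $\frac{1+\varepsilon}2$-averaged output. Theorems 1 and 2 give

$$\frac{R_{k+1}(\varepsilon)}{108}\le\delta_k(\varepsilon)\le 2R_k(\varepsilon),\qquad R_k(\varepsilon)=\min\Big\{\rho^{2k/3},\frac{\rho^k}{\sqrt\varepsilon}\Big\}, \tag{4}$$

where $R_k(0)=\rho^{2k/3}$. The lower bound is proved for one operator $A$ on an infinite-dimensional space. Thus the optimal rate is $\rho$ for every averagedness constant above $1/2$, and it jumps to $\rho^{2/3}$ at $1/2$.

The exponent arises as follows. Firm nonexpansiveness forces a method to combine the answers to its calls with nonnegative weights. If its error is $\delta$, the last $m$ answers can carry a total weight of order at most $\delta\rho^{-2m}$. On a suitable nonlinear instance, the earlier answers all err in one direction by about $\rho^{k-m}$, and the later answers cannot offset this. Taking $\rho^m$ of order $\sqrt\delta$ gives $\delta^{3/2}\gtrsim\rho^k$.

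The nonnegative weights and the quadratic inequality of Lemma 5 are modelled on the algebraic stability of Runge–Kutta methods, due to Burrage and Butcher [15], and on its necessity, proved by Hundsdorfer and Spijker [16]. The use of Gram matrices, duality and convex interpolation comes from performance estimation [17,18].

Section 2 fixes the notation and the class of methods. Section 3 constructs the new method and proves the lower bound. Section 4 treats scaled proximity operators and Douglas–Rachford splitting, and Section 5 lists what remains open.

## 2. Preliminaries

All metric notions on $H_1$ refer to $\langle x,x'\rangle_U=\langle x,Ux'\rangle$. We write $\Gamma_0(H)$ for the proper, lower semicontinuous convex functions on $H$. The Yosida approximation ${}^\gamma T=(I-J_{\gamma T})/\gamma$, $\gamma>0$, is characterized by

$$y={}^\gamma T(\zeta)\iff y\in T(\zeta-\gamma y). \tag{5}$$

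A *call* is one evaluation of ${}^\gamma T$, or equivalently of $J_{\gamma T}$.

Let $0\le\varepsilon\le1$. A map $\Phi:H_1\to H_1$ is $\frac{1+\varepsilon}{2}$-*averaged* if $V=I-\Phi$ satisfies

$$\|Vx-Vx'\|_U^2\le(1+\varepsilon)\langle Vx-Vx',x-x'\rangle_U\qquad\text{for all }x,x'. \tag{6}$$

This means firm nonexpansiveness for $\varepsilon=0$ and nonexpansiveness for $\varepsilon=1$. We say that $\Phi$ has *relative error at most* $\delta$ if $\|\Phi x-Jx\|_U\le\delta\|x-Jx\|_U$ for all $x$.

Three known facts will be needed.

**Lemma 1.** ([3]) *A map $\Phi:H_1\to H_1$ is firmly nonexpansive if and only if $2\Phi-I$ is nonexpansive, and if and only if $\Phi=J_{U^{-1}S}$ for some maximally monotone $S$.*

**Lemma 2.** ([4,7]) *Under (3), the vector $\bar y=(T^{-1}+G)^{-1}Ax$ is well defined for every $x$, and $Jx=x-U^{-1}A^*\bar y$. In particular, $\bar y\in T(Ax-G\bar y)$ and $\|x-Jx\|_U^2=\langle\bar y,G\bar y\rangle$.*

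**Lemma 3.** ([18]) *Suppose that finitely many triples $(z_j,y_j,f_j)\in H\times H\times\mathbb R$ satisfy*

$$f_r\ge f_j+\langle y_j,z_r-z_j\rangle\qquad\text{for all } r,j. \tag{7}$$

*Then the convex function $\psi=\max_j\{f_j+\langle y_j,\cdot-z_j\rangle\}$ satisfies $y_j\in\partial\psi(z_j)$ for all $j$.*

**Definition 1.** *A* span method with $k\ge1$ calls *computes*

$$y_i={}^{\gamma_i}T\Big(Ax-\sum_{j<i}m_{ij}(G)y_j\Big)\quad(1\le i\le k),\qquad \Phi x=x-U^{-1}A^*\sum_{i=1}^kc_i(G)y_i. \tag{8}$$

*The number $\gamma_i>0$ and the functions $m_{ij}\in C[\mu,L]$ are Borel functions of $(x,y_1,\dots,y_{i-1})$. The functions $c_i\in C[\mu,L]$ are Borel functions of $(x,y_1,\dots,y_k)$. These rules may depend on $A$, $U$ and $k$.*

This is the usual linear span model with starting point $x$, with no charge for linear algebra involving $G$. It contains (2) with $y_0=0$, as well as its relaxed, inertial, averaged and adaptively restarted variants.

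## 3. Approximating the Resolvent of Composed Operators by Resolvents

We first prove the upper bound in (4). We then derive the restrictions that (6) imposes on any span method, and use them to prove the lower bound.

### 3.1. A Firmly Nonexpansive Iterative Method

Set

$$\gamma=\sqrt{\mu L},\qquad G_1=\mu\,\frac{LI-G}{L-\mu},\qquad G_2=L\,\frac{G-\mu I}{L-\mu}.$$

Then $G_1,G_2\succcurlyeq0$, $G_1+G_2=G$ and $G_1/\mu+G_2/L=I$. For a parameter $\nu\in\mathbb R$, define

$$\begin{gathered}W_j=\frac1{1+\rho^{2(j-\nu)}},\qquad s_j=\sqrt{W_j(1-W_j)},\\ w_j=W_j-W_{j-1}>0,\qquad a_j=s_j+s_{j-1},\qquad b_j=s_j-s_{j-1}.\end{gathered} \tag{9}$$

Given $x\in H_1$ and $d_0,p_0,q_0\in H_2$, compute for $j=1,\dots,k$

$$\begin{cases}\zeta_j=Ax-2Gd_{j-1}+\dfrac2{w_j}\big(a_jG_1p_{j-1}-b_jG_2q_{j-1}\big),\\[4pt] y_j={}^\gamma T(\zeta_j),\\[2pt] d_j=d_{j-1}+w_jy_j,\qquad p_j=a_jy_j-p_{j-1},\qquad q_j=q_{j-1}+b_jy_j.\end{cases} \tag{10}$$

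**Lemma 4.** *Assume (3), and let $T$ be maximally monotone.*

*(i) Let $\Delta$ denote the difference between two runs of (10) with arbitrary inputs and initial values. Then*

$$\mathcal E_j=\big\|U^{-1}A^*\Delta d_j-\tfrac12\Delta x\big\|_U^2+\langle\Delta p_j,G_1\Delta p_j\rangle+\langle\Delta q_j,G_2\Delta q_j\rangle$$

*is nonincreasing in $j$.*

*(ii) With $\bar y$ as in Lemma 2, the sequences $y_j=\bar y$, $d_j=W_j\bar y$, $p_j=q_j=s_j\bar y$ satisfy (10).*

**Proof.** Put $t=\rho^{j-1-\nu}$ and $D=(1+t^2)(1+\rho^2t^2)$. Then $w_j=(1-\rho^2)t^2/D$. Since $W_j^2+s_j^2=W_j$,

$$w_j^2+(s_j\pm s_{j-1})^2=W_j+W_{j-1}-2W_jW_{j-1}\pm2s_js_{j-1}=\frac{(1\pm\rho)^2t^2}{D}.$$

Because $(1+\rho)/(1-\rho)=\sqrt{L/\mu}$, we get $w_j^2+a_j^2=\gamma w_j/\mu$ and $w_j^2+b_j^2=\gamma w_j/L$. Hence

$$w_j^2G+a_j^2G_1+b_j^2G_2=\gamma w_jI. \tag{11}$$

(i) Expanding the three squares and using (11), we obtain

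$$\mathcal E_j-\mathcal E_{j-1}=-w_j\langle\Delta y_j,\Delta\zeta_j\rangle+\gamma w_j\|\Delta y_j\|^2=-w_j\langle\Delta y_j,\Delta(\zeta_j-\gamma y_j)\rangle.$$

This is nonpositive by (5) and the monotonicity of $T$.

(ii) The last line of (10) holds by (9). By (11),

$$\begin{aligned}w_j(\zeta_j-\gamma\bar y-Ax)&=-\big[(w_j^2+2w_jW_{j-1})G+(a_j^2-2a_js_{j-1})G_1+(b_j^2+2b_js_{j-1})G_2\big]\bar y\\&=-\big(W_j^2-W_{j-1}^2+s_j^2-s_{j-1}^2\big)G\bar y=-w_jG\bar y.\end{aligned}$$

Thus $\zeta_j-\gamma\bar y=Ax-G\bar y$. Lemma 2 and (5) give ${}^\gamma T(\zeta_j)=\bar y$. □

**Theorem 1.** *Assume (3), let $T$ be maximally monotone, and run (10) from $d_0=p_0=q_0=0$.*

*(i) If $\nu=2k/3$, then $\Phi x=x-U^{-1}A^*d_k$ is firmly nonexpansive and has relative error at most $2\rho^{2k/3}$.*

*(ii) If $0<\varepsilon\le1$ and $\rho^{2(k-\nu)}=\varepsilon$, then $\Phi x=x-(1+\varepsilon)U^{-1}A^*d_k$ is $\frac{1+\varepsilon}2$-averaged and has relative error at most $(1+\varepsilon)\rho^k/\sqrt\varepsilon$.*

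**Proof.** Write $v(x)=U^{-1}A^*d_k$. For two inputs, Lemma 4(i) gives $\|\Delta v-\frac12\Delta x\|_U\le\|\frac12\Delta x\|_U$, that is, $\|\Delta v\|_U^2\le\langle\Delta v,\Delta x\rangle_U$. This proves (6) in both cases.

Next compare the run with that of Lemma 4(ii) for the same $x$. Here

$$\mathcal E_0=(W_0^2+s_0^2)\langle\bar y,G\bar y\rangle=W_0\|x-Jx\|_U^2.$$

Since $W_0\le\rho^{2\nu}$, it follows that

$$\|v(x)-W_k(x-Jx)\|_U\le\rho^{\nu}\|x-Jx\|_U.$$

In case (i), the relative error is at most $\rho^\nu+1-W_k\le\rho^\nu+\rho^{2(k-\nu)}=2\rho^{2k/3}$. In case (ii), divide by $W_k=1/(1+\varepsilon)$ and use $\rho^\nu=\rho^k/\sqrt\varepsilon$. □

**Remark 1.** *Both maps are span methods, so the upper bound in (4) follows. Each step needs one call and one product with $G$. The number $k$ is fixed in advance.*

### 3.2. Structure of Averaged Span Methods

In the rest of Section 3, $H$ is a separable infinite-dimensional Hilbert space, and

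$$H_1=H_2=H\times H,\qquad U=I,\qquad A(u,u')=(\sqrt\mu\,u,\sqrt L\,u'). \tag{12}$$

We use the same letters $A$ and $G=A^2$ on $E\times E$ for any Hilbert space $E$. The two factors are indexed by $g\in\{\mu,L\}$, and a function of $G$ amounts to one number for each factor.

A *scheme* is a span method with constant coefficients. With the convention $m_{ii}=\gamma_i$, its calls read

$$y_i\in Tz_i,\qquad z_i=Ax-\sum_{j=1}^im_{ij}(G)y_j. \tag{13}$$

The next lemma replaces an adaptive method by a scheme of a special kind.

**Lemma 5.** *Suppose that a span method with $k$ calls satisfies (6) for every $T=\partial\varphi$, $\varphi\in\Gamma_0(H\times H)$. Let $E\subset H$ be a finite-dimensional subspace, $\varphi_0\in\Gamma_0(E\times E)$, $x_0\in E\times E$ and $u_0=\operatorname{prox}_{\varphi_0\circ A}(x_0)$. Then there is a scheme with $n\le k$ calls that has the following properties.*

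*(i) There are numbers $w_i\ge0$ with $c_i(\mu)=c_i(L)=w_i$ and*

$$\frac1g\sum_{1\le j\le i\le n}w_im_{ij}(g)t_it_j\ \ge\ \frac1{1+\varepsilon}\Big(\sum_{i=1}^nw_it_i\Big)^2\qquad(t\in\mathbb R^n,\ g\in\{\mu,L\}). \tag{14}$$

*(ii) If the method has relative error at most $\delta$ for every $\varphi$, then the output $u$ of the scheme for $(\varphi_0,x_0)$ satisfies $\|u-u_0\|^2\le\delta^2(\|x_0-u_0\|^2+1)$.*

**Proof.** *Step 1: a family of runs.* Consider all tuples $\eta=(\eta_0,\dots,\eta_k)$ of rational vectors in $\mathbb R^{k+1}\times\mathbb R^{k+1}$. List them as $\eta^1,\eta^2,\dots$, each infinitely often. Split $F=E^\perp$ into orthogonal copies $F_l$ of $\mathbb R^{k+1}$, and place $\eta^l$ in $F_l\times F_l$. For signs $\omega\in\{-1,1\}^{\mathbb N}$, put

$$\xi_i=\sum_l\omega_l\lambda_l\eta_i^l\qquad(0\le i\le k),$$

where the numbers $\lambda_l>0$ are chosen so that these orthogonal series converge and $\|A\xi_0\|=1$. In each of the two factors, the components of $\xi_0,\dots,\xi_k$ are linearly independent, because this holds for some $\eta^l$.

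For each $\omega$ we run the method on $x=x_0+A\xi_0$ and supply the answers ourselves. The component of an answer in $E\times E$ is computed with $\partial\varphi_0$. Components in $F\times F$ are marked by a hat. Starting from $\hat y_0=\xi_0$, $\hat z_0=0$, $f_0=0$, we choose them, together with rational numbers $f_j$, so that

$$\hat y_j=\sum_{r=0}^j\alpha_{jr}(G)\xi_r,\qquad\alpha_{jr}(g)\in\mathbb Q,\quad\alpha_{jj}(g)\ne0\quad(g=\mu,L), \tag{15}$$

$$f_r>f_j+\langle\hat y_j,\hat z_r-\hat z_j\rangle\qquad(r\ne j). \tag{16}$$

By (15), the vectors $\hat y_j$ are linearly independent in each factor.

Suppose that this has been done for the indices below $i$, and that the next call asks for ${}^\gamma T(\zeta)$ with some $\gamma>0$. If $\zeta=z_r+\gamma y_r$ for some $1\le r<i$, we answer $y_r$. We then discard this call from the numbering and substitute $y_r$ for its answer in later formulas.

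Otherwise $\hat\zeta\ne\hat z_r+\gamma\hat y_r$ for all $0\le r<i$. Indeed, for $r\ge1$ the vector $\zeta-z_r-\gamma y_r$ is a combination of $y_1,\dots,y_{i-1}$ whose coefficients are functions of $G$. By independence, it vanishes if its component in $F\times F$ does. For $r=0$, the coefficient of $\hat y_0$ in $\hat\zeta-\gamma\hat y_0$ is $G-\gamma I\ne0$.

On the finite-dimensional space of all vectors $\sum_{r<i}\beta_r(G)\xi_r$, which contains $\hat\zeta$, consider the strictly convex function

$$f(z)=\max_{0\le r<i}\big\{f_r+\langle\hat y_r,z-\hat z_r\rangle+\kappa\|z-\hat z_r\|^2\big\}.$$

For small $\kappa>0$, (16) shows that only the $r$-th term is active near $\hat z_r$. Hence $f(\hat z_r)=f_r$ and $\nabla f(\hat z_r)=\hat y_r$. It follows that $z=\operatorname{prox}_{\gamma f}\hat\zeta$ differs from every $\hat z_r$. By strict convexity, the triple $(z,(\hat\zeta-z)/\gamma,f(z))$ extends (16) to the index $i$.

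A small perturbation that preserves $\hat z_i+\gamma\hat y_i=\hat\zeta$ also achieves (15) and $f_i\in\mathbb Q$. We take the first admissible rational choice in a fixed enumeration.

The run ends with $n\le k$ retained calls. Let $\Sigma(\omega)$ collect their coefficients $m_{ij}(g)$ and $c_i(g)$. Let $N(\omega)$ be an integer that encodes $n$ and the numbers $\alpha_{jr}(g)$. Both are Borel functions of $\omega$.

By (5), the run is the true run of the method for $\varphi_0\oplus\psi$ whenever $\psi\in\Gamma_0(F\times F)$ satisfies $\hat y_j\in\partial\psi(\hat z_j)$ for $1\le j\le n$. Lemma 3 provides such a $\psi$ that also satisfies $\xi_0\in\partial\psi(0)$. For this function, $Jx=u_0$ and $\|x-Jx\|^2=\|x_0-u_0\|^2+1$. Projecting the run onto $E\times E$ shows that the scheme $\Sigma(\omega)$ satisfies (ii) for every $\omega$.

*Step 2: changing one sign.* Let the signs be independent and uniform, and let $\omega^l$ be $\omega$ with its $l$-th sign reversed. Every real Borel function of $\omega$ is a limit in probability of functions of finitely many signs. Hence $(\Sigma,N)(\omega^l)\to(\Sigma,N)(\omega)$ in probability as $l\to\infty$, where $\Sigma$ is padded with zeros to a fixed length.

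There are countably many tuples. Passing to almost surely convergent subsequences, we can therefore fix one $\omega$ with the following property. For every rational tuple $\eta$ there is a sequence $l\to\infty$ along which $\eta^l=\eta$, $N(\omega^l)=N(\omega)$ and $\Sigma(\omega^l)\to\Sigma(\omega)$. We show that $\Sigma(\omega)$ satisfies (i).

For $h,e_1,\dots,e_n\in\mathbb R^{k+1}\times\mathbb R^{k+1}$, put $v=A\sum_ic_i(G)e_i$ and

$$Q_0=\langle v,h\rangle-\frac{\|v\|^2}{1+\varepsilon},\qquad Q_i=\Big\langle e_i,\ Ah-\sum_{j=1}^im_{ij}(G)e_j\Big\rangle\quad(1\le i\le n).$$

We claim that

$$Q_1,\dots,Q_n>0\quad\Longrightarrow\quad Q_0\ge0. \tag{17}$$

The data violating (17) form an open set. By (15), the data $h=A\eta_0$, $e_j=\sum_r\alpha_{jr}(G)\eta_r$ with rational $\eta$ are dense. So it suffices to consider such data with $Q_1,\dots,Q_n>0$.

Let $l\to\infty$ along the sequence associated with $\eta$, and mark the run for $\omega^l$ by primes. Then $(\hat z_i',\hat y_i')\to(\hat z_i,\hat y_i)$, and $\hat y_i-\hat y_i'=2\omega_l\lambda_le_i$ lies in $F_l\times F_l$. By (13), for large $l$,

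$$\langle\hat y_i-\hat y_i',\hat z_i-\hat z_i'\rangle=4\lambda_l^2\,(Q_i+o(1))>0.$$

Assign to the primed points the values $f_i'=f_i+\frac12\langle\hat y_i+\hat y_i',\hat z_i'-\hat z_i\rangle$. For large $l$, the $2n$ primed and unprimed triples satisfy (7). For two triples with the same index, this follows from the last display. For different indices, it follows from (16) by continuity. By Lemma 3, both runs are runs of the method for one function $\varphi_0\oplus\psi$, so (6) applies to them.

Now $x-x'=2\omega_l\lambda_lh$ lies in $F_l\times F_l$, and the component of $Vx-Vx'$ in that space is $2\omega_l\lambda_l(v+o(1))$. Drop the other components from the left side of (6), divide by $4\lambda_l^2$ and pass to the limit. This gives $Q_0\ge0$ and proves (17).

*Step 3: separation.* The vector $(Q_0,\dots,Q_n)$ depends linearly on the two Gram matrices of $(h,e_1,\dots,e_n)$, one for each factor. These range over all pairs of positive semidefinite matrices, so its values form a convex cone. By (17), this cone misses the open cone $\{Q_0<0,\ Q_1,\dots,Q_n>0\}$. Hence there are $w_0,\dots,w_n\ge0$, not all zero, such that $w_0Q_0\ge\sum_{i\ge1}w_iQ_i$ for all data.

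If $e_1=\dots=e_n\ne0$ and $h$ is a large multiple of $e_1$, then $Q_1,\dots,Q_n>0$. Thus $w_0>0$, and we may take $w_0=1$. Restricting all vectors to one line in the factor $g$, we get

$$\sqrt g\,h\sum_i(c_i(g)-w_i)t_i+\sum_{j\le i}w_im_{ij}(g)t_it_j\ge\frac g{1+\varepsilon}\Big(\sum_ic_i(g)t_i\Big)^2$$

for all $h\in\mathbb R$ and $t\in\mathbb R^n$. Since $h$ is arbitrary, $c_i(g)=w_i$, and (14) follows. □

**Remark 2.** *Apply this proof to $k\ge2$ steps of (2) with $y_0=0$. Here $\gamma_i=1/\lambda$ and $m_{i,i-1}(g)=g-1/\lambda$. No call is discarded, and $w=(0,\dots,0,1)$. The left side of (14) is then indefinite for at least one $g$. So in the setting (12), for every $\lambda>0$ and $k\ge2$, the map $x\mapsto u_k$ fails to be nonexpansive for some convex function.*

We next show that an accurate scheme satisfying (14) gives little weight to its last answers. For integers $j\ge0$, write $\tau_j=\sum_{i>j}w_i$.

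**Lemma 6.** *Let a scheme with $n$ calls satisfy Lemma 5(i). For $g\in\{\mu,L\}$, let $t^g\in\mathbb R^n$ solve the triangular system*

$$t_i+\frac1g\sum_{j\le i}m_{ij}(g)t_j=2\qquad(1\le i\le n). \tag{18}$$

*Suppose that $\delta_1\ge0$, $\sum_iw_i\le1+\delta_1$, and $\sum_iw_it_i^g\ge1-\delta_1$ for both $g$. Put $\sigma=\sqrt{3\delta_1+\varepsilon}$. Then $\sqrt{\tau_j}\le9\sigma\rho^{\,j-n}$ for all $j\ge0$.*

**Proof.** Fix $g$, and write the left side of (14) as $\|\Lambda t\|^2$ with a matrix $\Lambda$. By (14), there is $\pi_0\in\mathbb R^n$ with $\|\pi_0\|^2\le1+\varepsilon$ and $\langle\pi_0,\Lambda t\rangle=\sum_iw_it_i$ for all $t$. Now take $t=t^g$ and put

$$\pi_j=\pi_0-\Lambda(t_1,\dots,t_j,0,\dots,0),\qquad r_j=\|\pi_j\|.$$

By (18), $\|\pi_0-\pi_j\|^2=\sum_{i\le j}w_it_i(2-t_i)$, and therefore $r_j^2=r_0^2-\sum_{i\le j}w_it_i^2$. Consequently,

$$r_{i-1}^2-r_i^2=w_it_i^2,\qquad\|\pi_{i-1}-\pi_i\|^2=\frac{\gamma_i}g\,w_it_i^2, \tag{19}$$

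$$r_n^2+\sum_iw_i(t_i-1)^2=r_0^2-2\sum_iw_it_i+\sum_iw_i\le\sigma^2. \tag{20}$$

The number $r_j$ is the norm of the vector $\big(r_n,(\sqrt{w_i}\,t_i)_{i>j}\big)$, so (20) gives $r_j\le\sqrt{\tau_j}+\sigma$. By (19) and the triangle inequality,

$$(r_{i-1}-r_i)^2\le\frac{\gamma_i}g(r_{i-1}^2-r_i^2)\le(r_{i-1}+r_i)^2,\qquad\text{whence}\qquad r_i\ge\frac{|\gamma_i-g|}{\gamma_i+g}\,r_{i-1}.$$

The parameter $\gamma_i$ is the same for both factors. Choose $g(i)=L$ if $\gamma_i\le\sqrt{\mu L}$ and $g(i)=\mu$ otherwise. For this $g$, the last fraction is at least $\rho$. With $\theta_i=\sqrt{w_i}\,t_i^{g(i)}$, (19) then yields

$$\theta_i^2\le(\rho^{-2}-1)(\sqrt{\tau_i}+\sigma)^2.$$

Put $\Theta_j=(\sum_{i>j}\theta_i^2)^{1/2}$ and $D_j=(\Theta_j^2+9\sigma^2)^{1/2}$. Adding (20) over both values of $g$ gives $|\Theta_j-\sqrt{\tau_j}|\le2\sigma$. Hence

$$D_{i-1}^2\le D_i^2+(\rho^{-2}-1)(\Theta_i+3\sigma)^2\le D_i^2+(\rho^{-2}-1)D_i(D_i+6\sigma).$$

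The right side is at most $\big(D_i+(\rho^{-1}-1)(D_i+6\sigma)\big)^2$. Thus $D_{i-1}+6\sigma\le\rho^{-1}(D_i+6\sigma)$. Since $D_n=3\sigma$, we conclude that $\sqrt{\tau_j}\le D_j+6\sigma\le9\sigma\rho^{\,j-n}$ for $j\le n$. For $j>n$, we have $\tau_j=0$. □

### 3.3. Optimality of the Rate

The last ingredient is the Chebyshev example with one added linear inequality. This inequality prevents late answers from making up for their small weights by being large.

**Lemma 7.** *For every integer $j\ge0$ there are a polyhedron $C\subset\mathbb R^{j+1}\times\mathbb R^{j+1}$ and a unit vector $x$ with the following property. If $T$ is the subdifferential of the support function of $C$, then $Jx=0$, and every scheme with $c_i(\mu)=c_i(L)=w_i\ge0$ has an output $u$ with $\|u\|\ge(1-\tau_j)\rho^j$.*

**Proof.** Let $p$ be the Chebyshev polynomial of degree $j$ for $[\mu,L]$, normalized by $p(0)=1$. There are points $\lambda_0<\dots<\lambda_j$ in $[\mu,L]$ with

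$$p(\lambda_r)=(-1)^r\kappa,\qquad\kappa=\frac2{\rho^j+\rho^{-j}}\ge\rho^j.$$

Let $\mathbf e_0,\dots,\mathbf e_j$ be the standard basis of $\mathbb R^{j+1}$. Choose angles $\phi_r$ with $\mu\cos^2\phi_r+L\sin^2\phi_r=\lambda_r$, and let $Y$ be the span of the orthonormal vectors $n_r=(\cos\phi_r\,\mathbf e_r,\sin\phi_r\,\mathbf e_r)$. With $P_Y$ the orthogonal projection, the operator $M=P_YG|_Y$ satisfies $Mn_r=\lambda_rn_r$.

Put $\bar y=\sum_r\beta_rn_r$, where $\beta_r^2$ is proportional to $\lambda_r^{-2}\prod_{s\ne r}|\lambda_r-\lambda_s|^{-1}$ and $\|A\bar y\|=1$. Define

$$x=A\bar y,\qquad e=p(M)\bar y,\qquad K_i=\operatorname{span}\{M\bar y,\dots,M^i\bar y\}.$$

For $1\le d\le j$, the number $\langle M^d\bar y,Ge\rangle$ is a multiple of the $j$-th divided difference of $\lambda^{d-1}$, so it vanishes. Thus $Ge\perp K_j$. Since $\bar y-e\in K_j$, we also have $\langle\bar y,Ge\rangle=\|Ae\|^2=\kappa^2$.

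Let $C=\{y\in Y:\langle y,Ge\rangle\le\kappa^2\}$. Then $\bar y\in C=T(0)$, so $Jx=0$. Moreover, ${}^\gamma T(\zeta)=P_C(\zeta/\gamma)$ and $K_j\subset C\subset Y$.

Every function of $G$ is affine in $G$, because $G$ has only two eigenvalues. By induction on $i\le j$, the projection onto $Y$ of the argument of the $i$-th call lies in $K_i$, and hence $y_i\in K_i$. So $\langle y_i,Ge\rangle=0$ for $i\le j$. For the remaining calls, $y_i\in C$ gives $\langle y_i,Ge\rangle\le\kappa^2$. Therefore

$$\kappa\|u\|\ge\langle u,Ae\rangle=\Big\langle\bar y-\sum_iw_iy_i,\ Ge\Big\rangle\ge(1-\tau_j)\kappa^2,$$

which proves the lemma. □

**Theorem 2.** *In the setting (12), let $0\le\varepsilon\le1$. Suppose that a span method with $k$ calls is $\frac{1+\varepsilon}2$-averaged and has relative error at most $\delta$ for every $T=\partial\varphi$, $\varphi\in\Gamma_0(H\times H)$. Then*

$$\delta\ge\frac{R_{k+1}(\varepsilon)}{108}.$$

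*In particular, $\delta\ge\rho^{2(k+1)/3}/108$ if the method is firmly nonexpansive for every $\varphi$.*

**Proof.** Put $\delta_1=\sqrt5\,\delta$ and $\sigma=\sqrt{3\delta_1+\varepsilon}$. Let $j$ be the least nonnegative integer with $18\sigma\rho^{\,j-k}\le1$. Let $(\varphi_0,x_0)$ be the orthogonal sum of three instances:

(a) on $\mathbb R\times\mathbb R$, a linear function $\langle b,\cdot\rangle$ with $\|Ab\|=1$, and the input $0$;

(b) on $\mathbb R\times\mathbb R$, the function $\frac12\langle\cdot,G^{-1}\cdot\rangle$ and the input $(2,2)$;

(c) the instance of Lemma 7 for this $j$.

The exact resolvents are $-Ab$, $(1,1)$ and $0$, so $\|x_0-u_0\|^2=4$. By Lemma 5, there is a scheme with $n\le k$ calls that satisfies Lemma 5(i) and has error at most $\delta_1$ on each of the three instances.

On (a), its output is $-(\sum_iw_i)Ab$. Hence $\sum_iw_i\le1+\delta_1$.

On (b), we have $z_i=Gy_i$. By (13) and (18), the component of $y_i$ in the factor $g$ is $t_i^g/\sqrt g$. The corresponding component of the output is $2-\sum_iw_it_i^g$. Hence $\sum_iw_it_i^g\ge1-\delta_1$.

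Lemma 6 and the choice of $j$ now give $\tau_j\le1/4$. Instance (c) then yields $\delta_1\ge\frac34\rho^j$.

If $j\ge1$, the minimality of $j$ gives $18\sigma\rho^j>\rho^{k+1}$, and so $\delta_1\sigma\ge\rho^{k+1}/24$. If $j=0$, the same bound holds because $\delta_1\ge3/4$. Since $\sigma^2\le4\max\{\delta_1,\varepsilon\}$, we obtain

$$\delta_1\sqrt{\max\{\delta_1,\varepsilon\}}\ge\frac{\rho^{k+1}}{48}.$$

Whichever term attains the maximum, $\delta_1\ge R_{k+1}(\varepsilon)/48$. Finally, $48\sqrt5<108$. □

**Remark 3.** *The loss comes from nonlinear operators. If $T$ is linear, the map $\Phi$ of Theorem 1(ii) with $\varepsilon=1$ satisfies $\|\Phi-J\|\le2\rho^k$ in operator norm. Dividing $2\Phi-I$ by $1+4\rho^k$ gives the reflection of a firmly nonexpansive map within $4\rho^k$ of $J$. For nonlinear $T$, a small error gives no such control of the Lipschitz constant.*

## 4. Applications

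We first count the ordinary proximity operators needed to approximate a scaled one.

**Problem 1.** *Let $H$ be separable and infinite-dimensional, let $\frac1LI\preccurlyeq U\preccurlyeq\frac1\mu I$, and let $\varphi\in\Gamma_0(H)$. Using evaluations of $\operatorname{prox}_{\gamma\varphi}$, approximate*

$$\operatorname{prox}^U_\varphi(x)=\arg\min_{u\in H}\Big\{\frac12\|u-x\|_U^2+\varphi(u)\Big\}.$$

Let $N_\varepsilon(\delta)$ be the least $k$ with the following property: for every such $U$, some span method with $A=I$ and $k$ calls is $\frac{1+\varepsilon}2$-averaged and has relative error at most $\delta$ for all $\varphi$.

**Theorem 3.** *For Problem 1, $0<\delta\le1$ and $0\le\varepsilon\le1$,*

$$N_\varepsilon(\delta)=\frac{\log(1/\delta)+\frac12\log\big(1/\max\{\delta,\varepsilon\}\big)}{\log(1/\rho)}+O\big(\sqrt{L/\mu}\big),$$

*with an absolute implied constant. In particular, $N_0(\delta)/N_\varepsilon(\delta)\to3/2$ as $\delta\to0$ for each fixed $\varepsilon>0$.*

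**Proof.** Here $G=U^{-1}$, so Theorem 1 applies, and $k$ calls suffice when $2R_k(\varepsilon)\le\delta$.

For the converse, identify $H$ with $H\times H$ and take $U=\operatorname{diag}(1/\mu,1/L)$. The substitution $\tilde x=U^{1/2}x$ turns the problem and its span methods into those of (12). By Theorem 2, $R_{k+1}(\varepsilon)\le108\,\delta$ is necessary.

Finally, for $t>0$ the inequality $R_k(\varepsilon)\le t$ is equivalent to $\rho^k\le t\sqrt{\max\{t,\varepsilon\}}$. Take logarithms and use $1/\log(1/\rho)\le\frac12\sqrt{L/\mu}$. □

The second application shows why the endpoint $\varepsilon=0$ matters.

**Problem 2.** *In the Douglas–Rachford method for (1), replace $J$ by a map $\Phi$ in such a way that*

$$D_B=I-\Phi+J_{U^{-1}B}\circ(2\Phi-I)$$

*remains nonexpansive for every maximally monotone $B$.*

**Theorem 4.** *A map $\Phi$ solves Problem 2 if and only if it is firmly nonexpansive. Consequently, under (3), the optimal worst-case linear rate of span methods that solve Problem 2 for every $T$ is $\rho^{2/3}$, and it is attained by Theorem 1(i).*

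**Proof.** We have $D_B=\frac12(I+R_BR_\Phi)$, where $R_B=2J_{U^{-1}B}-I$ and $R_\Phi=2\Phi-I$. Sufficiency follows from Lemma 1.

Conversely, suppose that $\|R_\Phi x-R_\Phi x'\|_U>\|x-x'\|_U$. Choose a linear isometry that maps $R_\Phi x-R_\Phi x'$ to a positive multiple of $x-x'$. By Lemma 1, it equals $R_B$ for some maximally monotone $B$. For this $B$, we have $\|D_Bx-D_Bx'\|_U>\|x-x'\|_U$.

The statement on the rate follows from Theorems 1 and 2. □

With the map of Theorem 1(i), the outer iteration is the exact Douglas–Rachford method for $B+S$, where $S$ is maximally monotone and $\Phi=J_{U^{-1}S}$. The zeros of $B+S$ need not coincide with the solutions of (1).

## 5. Conclusions

For surjective $A$, we determined the worst-case accuracy with which span methods can approximate the resolvent of $U^{-1}A^*TA$ under a prescribed averagedness constant. The bounds match up to absolute constants and one call. Every constant above $1/2$ permits the Chebyshev rate $\rho$, while an approximation that is itself a resolvent has optimal rate $\rho^{2/3}$.

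The lower bound uses the span form (8) and an infinite-dimensional space, and it concerns inner loops that depend on the current input alone. We do not know whether it extends to arbitrary deterministic algorithms, or what the optimal rate is in a fixed finite dimension.
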